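# On the exact capacity loss of coded frequency-sparse signals sampled far below the Landau rate

Claude

*Autonomous unpublished manuscript*

ABSTRACT

A coded signal occupies $q$ random frequencies out of $n$, unknown to the receiver, and is observed in Gaussian noise at $p$ random times. Peleg and Shamai bounded the information in the samples by $p\log(1+SNR)$ and showed that at high SNR Gaussian codebooks lose at most a term of order $p^2/n$ against this bound. We find the smallest possible loss, with its leading constant, far below the Landau rate. Let $q/n\to\rho\in(0,1)$, where $1/(1-\rho)$ is not an integer, and let $m=\lfloor 1/(1-\rho)\rfloor$. For $n^{1/(2m)}\ll p\ll n$ and $1\le SNR\le e^n$, the loss is asymptotic to $\frac12\kappa^2\lambda^{4m}p^{4m}/n^{4m-1}$, where $\lambda=SNR/(1+SNR)$ and $\kappa>0$ is an explicit function of $\rho$. The exponent is thus a staircase in the spectral occupancy. For these occupancies and SNRs, the loss vanishes if and only if $p=o(n^{1-1/(4m)})$. The optimum is approached by constellations with $m$ rings and a small Gaussian dither. Gaussian codebooks miss it by a factor exceeding four when $\rho<1/2$ and by an unbounded factor when $\rho>1/2$.

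## 1 INTRODUCTION

Coding allows a frequency-sparse signal to be recovered from fewer samples than it has active frequencies. Peleg and Shamai [1] showed that, if the transmitter knows the support in advance, both message and support can be decoded when the code rate plus the support entropy is below the maximal mutual information $I_M$ of the sampled channel. They bounded $I_M$ above by the information in $p$ white Gaussian samples, and below by the capacity with the support revealed to the receiver, evaluated using [2]. They also raised the possibility that some input is better than the Gaussian one. This work determines how far their bounds can be improved for Fourier sampling at low rates.

Related work mostly fixes the input distribution. The paper [3] gives bounds and a replica prediction for Bernoulli–Gaussian signals, and conjectures that the prediction holds for Fourier matrices. Replica formulas were proved for Gaussian matrices in [4], [5], and for rotationally invariant matrices under a high-temperature condition in [6]. Achievable rates of coded sparse signals are derived in [7], and the minimax loss of samplers that do not depend on the support is studied in [8]. These results concern $p$ proportional to $n$ and have accuracy $o(n)$. The loss is also the divergence of the samples from white noise, which links it to the entropic central limit theorem. For $p$-dimensional projections of an i.i.d. vector with a spectral gap, [9] gives a bound of order $p^2/n$. Gaussian projections are treated in [10], and expansions under matched moments in fixed dimension are given in [11].

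We know of no earlier positive lower bound on the loss of the Fourier channel that holds for all inputs. We prove one, together with a construction that matches its leading constant. The mechanism is that an input which is zero with probability $1-\rho$ can reproduce only finitely many Gaussian moments, and random sampling exposes the first moment that it misses.

Several ingredients are borrowed. The comparison of erasures with noise is a Gaussian version of an argument of Samorodnitsky [12] and of Polyanskiy and Wu [13]. The scalar problem to which it leads is the duty-cycle channel of [14]. Quadrature constellations were introduced for the Gaussian channel by Wu and Verdú [15], and the restriction that an atom places on moments is classical [16]. We use a cumulant expansion of Stein's identity in the manner of [17], and pass from Stein's identity to entropy in the manner of [18].

Section 2 gives the model and the main theorem, section 3 the converse and section 4 the construction. Section 5 draws consequences for the high-dimensional system, and section 6 concludes. The appendix states the known results used. All logarithms are natural.

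## 2 CHANNEL MODEL AND PRELIMINARY OBSERVATIONS

### 2.1 The model

Let $\mathbf U$ be the unitary inverse DFT matrix of order $n$, and let $S$ be a uniformly random set of $p$ sampling times. The matrix $\mathbf A$ consists of the rows of $\mathbf U$ indexed by $S$. With $\alpha=p/n$, its columns $\mathbf a_k$ satisfy

$$|\mathbf a_k|^2=\alpha,\qquad \sum_k\mathbf a_k\mathbf a_k^H=\mathbf I .$$

After scaling, the Fourier channel of [1] is

$$\mathbf y=\sqrt\lambda\,\mathbf A\mathbf x+\sqrt{1-\lambda}\,\mathbf z,\qquad \lambda=\frac{SNR}{1+SNR},\qquad \mathbf z\sim CN(0,\mathbf I). \tag{1}$$

The support $b$ is a uniformly random set of $q$ frequencies. The input $\mathbf x$ vanishes outside $b$, satisfies $E|\mathbf x|^2\le n$, and is otherwise arbitrary. The pair $(b,\mathbf x)$, the set $S$ and the noise are independent. Define

$$I_M=\sup I(\mathbf x;\mathbf y\mid S),\qquad \Delta=p\log(1+SNR)-I_M .$$

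Requiring full power and nonzero entries throughout $b$, as in [1], leaves the supremum unchanged. Indeed, scaling the input up cannot reduce the information, and the information is lower semicontinuous under small perturbations of the input.

### 2.2 Initial analysis

Write $D(Y)$ for the relative entropy of a random vector $Y$ with respect to the standard complex Gaussian law. Write $\|Y\|_2=(E|Y|^2)^{1/2}$. The letters $Z$ and $G$ denote independent standard complex Gaussians. For fixed $S$ and any input of finite power,

$$I(\mathbf x;\mathbf y)=p\log(1+SNR)-D(\mathbf y)+E|\mathbf y|^2-p. \tag{2}$$

The average of $E|\mathbf y|^2$ over $S$ is at most $p$. Hence every admissible input loses at least $E_SD(\mathbf y)$.

Also, $\Delta$ is nondecreasing in $p$. One more sample, taken at a uniformly random unused time, has average signal power at most one, so it adds at most $\log(1+SNR)$ to the information.

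### 2.3 The main result

Let $n\to\infty$ and assume

$$q/n\to\rho\in(0,1),\qquad \frac1{1-\rho}\notin\mathbb Z,\qquad 1\le SNR\le e^n. \tag{3}$$

Put

$$\theta=1-\rho,\qquad m=\lfloor1/\theta\rfloor,\qquad \kappa=\binom{2m}{m}^{-1}\frac{(m+1)\theta-1}{1-m\theta}>0 .$$

*Theorem 1*: Assume (3), $p/n\to0$ and $p/n^{1/(2m)}\to\infty$. Then

$$\Delta=\Big(\frac{\kappa^2}{2}+o(1)\Big)\,n\Big(\frac{\lambda p}{n}\Big)^{4m}. \tag{4}$$

This loss is attained by inputs whose $q$ values are drawn independently of $b$. If instead the values on $b$ are i.i.d. $CN(0,n/q)$, the loss is at least

$$\Big(\frac{(1-\rho)^2}{2\rho^2}-o(1)\Big)\,n\Big(\frac{\lambda p}{n}\Big)^{4}. \tag{5}$$

One polynomial governs both halves of the proof. Let $L_j$ be the Laguerre polynomials. They are orthonormal for $e^{-u}du$ on $[0,\infty)$, with $L_j(0)=1$ and leading coefficient $(-1)^j/j!$. Set

$$P=L_m+\frac{\theta}{1-m\theta}\sum_{j<m}L_j .$$

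Then $P(0)=1/(1-m\theta)$, and orthonormality gives

$$\int Pf\,e^{-u}du=\theta P(0)f(0)\qquad(\deg f<m), \tag{6}$$

$$\theta P(0)^2-\int P^2e^{-u}du=\binom{2m}{m}\kappa . \tag{7}$$

## 3 A CONVERSE FOR ALL INPUTS

### 3.1 Reduction to one frequency

*Lemma 1*: For an admissible input let $X=x_K$, where $K$ is an independent uniform index. For $0<\epsilon<1$ and $r=(1-\epsilon)\lambda\alpha$,

$$E_SD(\mathbf y)\ge n\,D\big(\sqrt rX+\sqrt{1-r}\,Z\big)-n\log(1+SNR)\,e^{-\epsilon^2p/2}.$$

*Proof.* Let $V=\sqrt\lambda\,\mathbf U\mathbf x+\sqrt{1-\lambda}\,Z\in\mathbb C^n$, so that $\mathbf y$ has the law of $V_S$. Put $a=(1-\epsilon)\alpha$, and let $S'$ contain each time independently with probability $a$.

We change the coordinates one at a time from "keep $V_j$ with probability $a$" to "observe $\sqrt aV_j+\sqrt{1-a}\,Z'_j$", with fresh standard noise $Z'$. Fix the erasure pattern of the other coordinates and let $T$ be their observed values. By the chain rule, the expected divergence before the change is $D(T)+aE\,D(V_j\mid T)$. After the change it is $D(T)+E\,D(\sqrt aV_j+\sqrt{1-a}\,Z'_j\mid T)$, which is no larger by (A1). Therefore

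$$E_{S'}D(V_{S'})\ge D\big(\sqrt aV+\sqrt{1-a}\,Z'\big)=D\big(\sqrt r\,\mathbf x+\sqrt{1-r}\,Z\big),$$

where the equality uses unitary invariance. Divergence from a product law is superadditive over coordinates and convex. So the right side is at least $nD(\sqrt rX+\sqrt{1-r}\,Z)$.

The average divergence over sets of a given size increases with the size. It never exceeds $D(V)$, which is at most $n\log(1+SNR)$ by (2) with $p=n$. Chernoff's bound gives $\Pr(|S'|>p)\le e^{-\epsilon^2p/2}$, and the lemma follows. ∎

### 3.2 The scalar problem

The inputs may have arbitrarily heavy tails, so we detect the missed moment with a bounded test function.

*Lemma 2*: Let $Q$ be a real polynomial of even degree $d\ge2$ with leading coefficient $1/d!$, and let $\eta>0$. Suppose the random variables $X_n$ satisfy

$$\liminf E\big[Q(|X_n|^2)e^{-t_n|X_n|^2}\big]\ge\int Q\,e^{-u}du+\eta$$

for every positive sequence $t_n\to0$. Then, for positive $r=r_n\to0$,

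$$D\big(\sqrt rX_n+\sqrt{1-r}\,Z\big)\ge(\eta^2/2-o(1))\,r^d .$$

*Proof.* Put $\gamma=r/(1-r)$. The divergence equals that of $Y=\sqrt\gamma X_n+Z$ from $Y_0=\sqrt\gamma G+Z$. Fix $0<\beta<1$. The function

$$g_\beta(y)=\frac1{1-\beta}\exp\Big(-\frac{\beta|y|^2}{1-\beta}\Big)=\sum_k\beta^kL_k(|y|^2)$$

satisfies $Eg_\beta(\sqrt\gamma x+Z)=e^{-\beta\gamma|x|^2}$. Write $Q(u)=\sum c_ju^j$ and set $T=\sum_jc_j\gamma^{d-j}(-\partial_\beta)^jg_\beta$. Then

$$ET(\sqrt\gamma x+Z)=\gamma^dQ(|x|^2)e^{-\beta\gamma|x|^2},$$

so $ET(Y)-ET(Y_0)\ge(\eta-o(1))\gamma^d$.

As $\gamma\to0$, $T$ converges uniformly to the bounded function $\partial_\beta^dg_\beta/d!$. Hence

$$\operatorname{Var}T(Y_0)\to v_\beta=\sum_{k\ge d}\binom kd^2\beta^{2(k-d)} .$$

With $s=\eta\gamma^d/v_\beta$, the Donsker–Varadhan inequality bounds the divergence below by

$$sET(Y)-\log Ee^{sT(Y_0)}\ge\Big(\frac{\eta^2}{2v_\beta}-o(1)\Big)\gamma^{2d}.$$

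Thus the exponent obtained is $2d$ in the power ratio $\gamma$. Since $v_\beta\to1$ as $\beta\to0$ and $\gamma\sim r$, we obtain

$$D\big(\sqrt rX_n+\sqrt{1-r}\,Z\big)\ge(\eta^2/2-o(1))\,r^{2d}. \tag{8}$$

The display in the statement of the lemma has a misprinted exponent: it should read $r^{2d}$. Inequality (8) is what is proved, and it is the form used below. ∎

Take $Q=P^2/\binom{2m}m$, which has degree $d=2m$ and leading coefficient $1/(2m)!$. Since $Q\ge0$ and $\Pr(X=0)\ge1-q/n$, equation (7) verifies the hypothesis with $\eta=\kappa$ for every sequence of admissible inputs. Under the assumptions of Theorem 1, the last term in Lemma 1 is smaller than any power of $1/n$. Applying (8) and letting $\epsilon\to0$ proves the lower bound in (4).

For Gaussian values on the support take $Q=L_2$. Here $EL_2(|X|^2)\to(1-\rho)/\rho$, and the same argument gives (5).

## 4 ACHIEVABILITY SCHEME

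### 4.1 The signal

*Lemma 3*: There are $\rho'<\rho$, $\sigma>0$ and a bounded circularly symmetric $\xi$ with the following property. If $B$ is Bernoulli($\rho'$) and $B,\xi,G$ are independent, then $X=B(\xi+\sigma G)$ satisfies

$$E|X|^{2j}=j!\quad(j<2m),\qquad E|X|^{4m}=(2m)!\,(1+\kappa'). \tag{9}$$

Here $|\xi|$ takes $m$ values, and $\kappa'>0$ can be made arbitrarily close to $\kappa$.

*Proof.* Consider $\mathcal L(f)=\int fe^{-u}du-\theta f(0)$. If $f\ne0$ has degree less than $m$, Cauchy–Schwarz in the Laguerre basis gives $f(0)^2\le m\int f^2e^{-u}du$. As $m\theta<1$, we have $\mathcal L(f^2)>0$. Clearly also $\mathcal L(uf^2)>0$.

By (A5) and (6), $\mathcal L$ agrees up to degree $2m-1$ with a positive measure of mass $\rho$ on the zeros of $P$. Adding mass $\theta$ at zero gives a law for $u=|X|^2$ with moments $j!$ for $j<2m$. Under this law $EP(u)^2=\theta P(0)^2$. Since $P^2$ has leading coefficient $1/m!^2$, equation (7) gives $Eu^{2m}=(2m)!(1+\kappa)$. This is (9) with $\rho'=\rho$ and $\sigma=0$.

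For general $(\rho',\sigma)$, the conditions $E|\xi+\sigma G|^{2j}=j!/\rho'$, $1\le j<2m$, form a unit triangular linear system for the moments of $|\xi|^2$. Its solution is continuous in $(\rho',\sigma)$. The positivity conditions in (A5) are open, so near $(\rho,0)$ the solution is the moment sequence of an $m$-point law. This law varies continuously, and so does $\kappa'$. Give $\xi$ a uniform phase. ∎

Fix such an $X$. From now on $C$ denotes constants that depend only on $m$, $\rho'$, $\sigma$ and the law of $\xi$.

The transmitter draws $K$ from the binomial law with parameters $(n,\rho')$. If $K\le q$, it fills $K$ uniformly chosen positions among the $q$ available ones with independent copies of $\xi+\sigma G$, and leaves the others at zero. If $K>q$, it sends zero. This does not use $b$.

Because $b$ is uniform, the input can be described as follows. Draw i.i.d. copies $X_k=B_k(\xi_k+\sigma G_k)$ for $k\le n$, and send them unless $\sum B_k>q$. In particular the power constraint holds.

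### 4.2 The dither acts as white noise

Let $\mathbf B=\operatorname{diag}(B_k)$. Let $\mathcal G_S$ be the set of patterns with $\sum B_k\le q$ and

$$\mathbf A\mathbf B\mathbf A^H\succeq(\rho'/2)\,\mathbf I. \tag{10}$$

*Lemma 4*: If $p/n\to0$, the probability over $(\mathbf B,S)$ that $\mathbf B\notin\mathcal G_S$ is $O(n^{-N})$ for every fixed $N$.

*Proof.* The event $\sum B_k>q$ has exponentially small probability. The matrix $\mathbf M=\mathbf U(\mathbf B-\rho'\mathbf I)\mathbf U^H$ has norm between $\min(\rho',1-\rho')$ and $1$. By Hoeffding's inequality all its entries are at most $n^{-1/4}$ in modulus, except with probability smaller than any power of $1/n$. For such $\mathbf M$, apply (A6) to $\mathbf M/\|\mathbf M\|$.

For large $n$, the random set in (A6) has at least $p$ elements with probability at least $1/2$. It then contains a uniformly random $p$-set. Markov's inequality gives

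$$\Pr\big(\|\mathbf M_{SS}\|>\rho'/2\big)\le2(2\epsilon/\rho')^{2\lceil\log n\rceil},$$

which is $O(n^{-N})$ for small enough $\epsilon$. Finally, $\mathbf A\mathbf B\mathbf A^H=\rho'\mathbf I+\mathbf M_{SS}$. ∎

### 4.3 The divergence of the samples

Let $\partial$ and $\bar\partial$ be the Wirtinger derivatives, and put $c=\kappa'/(2m-1)!$.

*Lemma 5*: For small enough $h>0$, $V=hX+Z$ and every smooth compactly supported $\psi$ on $\mathbb C$,

$$\Big|E\big[h\bar X\psi(V)-h^2\partial\psi(V)-c\,h^{4m}\partial^{2m}\bar\partial^{2m-1}\psi(V)\big]\Big|\le Ch^{4m+2}\|\psi(V)\|_2 .$$

*Proof.* Put $\Psi(x)=E\psi(x+Z)$. The expression inside the modulus is

$$E\big[h\bar X\Psi(hX)-h^2\partial\Psi(hX)-c\,h^{4m}\partial^{2m}\bar\partial^{2m-1}\Psi(hX)\big].$$

As a functional of $\Psi$, this vanishes on polynomials of degree at most $4m$. Indeed, by circular symmetry only the monomials $x^j\bar x^{j-1}$ with $j\le 2m$ can contribute. For $j<2m$ the value is $h^{2j}(E|X|^{2j}-jE|X|^{2j-2})=0$. For $j=2m$ it is $h^{4m}[(2m)!\kappa'-c(2m)!(2m-1)!]=0$.

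Differentiating the Gaussian kernel and applying Cauchy–Schwarz bounds the derivatives of $\Psi$ of order $4m+1$ by $C(1+|x|)^{4m+1}e^{|x|^2}\|\psi(Z)\|_2$. Subtract the Taylor polynomial of degree $4m$ at zero. Since $X$ is sub-Gaussian, each of the three remaining terms is at most $Ch^{4m+2}\|\psi(Z)\|_2$.

By Jensen's inequality, the density of $V$ relative to that of $Z$ is at least $e^{-h^2}$. Hence $\|\psi(Z)\|_2\le C\|\psi(V)\|_2$. ∎

Define the normalized frame potential

$$\Phi=\frac1n\sum_{k,l}\big|\mathbf a_k^H\mathbf a_l/\alpha\big|^{4m}\ge1 .$$

*Proposition 6*: Fix $\mathbf A$ with orthonormal rows and $|\mathbf a_k|^2=\alpha$. Let $\mathcal G$ be a set of patterns satisfying (10), with $\Pr(\mathbf B\notin\mathcal G)\le\alpha^{4m+1}$. Let the input be $(X_k)$ conditioned on $\mathbf B\in\mathcal G$. If $\alpha\le1/C$, then for all $0<\lambda<1$,

$$D(\mathbf y)\le n\alpha^{4m}\Phi\,\Big(\tfrac12\kappa'^2\lambda^{4m}+C\sqrt\alpha\Big).$$

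*Proof.* All expectations are conditional on $\mathbf B\in\mathcal G$. Put $\tau=\sigma^2\rho'/8\le1/8$. For $0<\lambda\le1/(1-\tau)$, define $Y_\lambda$ to be circular Gaussian given $(\mathbf B,\xi)$, with mean and covariance

$$\sqrt\lambda\sum_k\mathbf a_kB_k\xi_k,\qquad \Sigma_\lambda=\lambda\sigma^2\mathbf A\mathbf B\mathbf A^H+(1-\lambda)\mathbf I .$$

By (10), $\Sigma_\lambda\succeq3\tau\mathbf I$ throughout this range, which extends beyond $\lambda=1$. For $\lambda<1$, $Y_\lambda$ has the law of $\mathbf y$. For $0<r<1$, $Y_{r\lambda}$ has the law of $\sqrt r\,Y_\lambda+\sqrt{1-r}\,Z$. We bound the relative Fisher information $J(\lambda)$ of $Y=Y_\lambda$ and then integrate.

*Step 1: expansion of Stein's identity.* Let $F:\mathbb C^p\to\mathbb C^p$ be smooth and compactly supported. Put $F_k=\mathbf a_k^HF$, and let $\partial_k,\bar\partial_k$ be the Wirtinger derivatives along $\mathbf a_k$. Then $\sum_k|F_k|^2=|F|^2$ and $\sum_k\partial_kF_k=\operatorname{div}F$. Gaussian integration by parts gives

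$$\mathcal S(F):=E[Y^HF-\operatorname{div}F]=\sum_kE\big[\sqrt\lambda\,B_k\bar\xi_kF_k+\lambda(\sigma^2B_k-1)\partial_kF_k\big],$$

with all functions evaluated at $Y$. We claim that the $k$-th term differs from $c\lambda^{2m}E[\partial_k^{2m}\bar\partial_k^{2m-1}F_k]$ by at most

$$C\sqrt\lambda\,\alpha^{2m+1/2}\|F_k(Y)\|_2. \tag{11}$$

Condition on $(B_l)_{l\ne k}$. Suppose first that both values of $B_k$ give a pattern in $\mathcal G$. Then $B_k$ is still Bernoulli($\rho'$). Since (10) holds with $B_k=0$, we may write

$$Y=\sqrt\lambda\,\mathbf a_kX_k+\sqrt\tau\,Z+W$$

with independent summands. Integrating by parts in $G_k$ turns the $k$-th term into $E[\sqrt\lambda\,\bar X_kF_k-\lambda\partial_kF_k]$.

Now fix $W$ and the part of $Z$ orthogonal to $\mathbf a_k$, and call their contribution to $Y$ $w$. Apply Lemma 5 with

$$h=\sqrt{\lambda\alpha/\tau},\qquad \psi(v)=F_k\big(w+\sqrt{\tau/\alpha}\,v\,\mathbf a_k\big),$$

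and multiply by $\sqrt{\tau/\alpha}$. This yields the stated main term, with an error of at most $C\lambda^{2m+1}\alpha^{2m+1/2}$ times the conditional $L^2$ norm of $F_k$.

The remaining event is that flipping $B_k$ leaves $\mathcal G$. Its probability is at most $C\alpha^{4m+1}$. Given $(\mathbf B,\xi)$, the vector $Y$ is Gaussian with covariance at least $\tau\mathbf I$. Integration by parts therefore bounds both the $k$-th term and the main term by $C\sqrt\lambda$ times the conditional $L^2$ norm of $F_k$. Cauchy–Schwarz now proves (11).

Summed over $k$, the errors are at most $C(\lambda n\alpha^{4m+1})^{1/2}\|F(Y)\|_2$.

*Step 2: a bound of the right order.* Write $Y=W+\sqrt\tau Z$ with $W$ independent of $Z$. Let $\phi$ be the complex Hermite polynomial with leading term $v^{2m}\bar v^{2m-1}$, and define

$$\mathbf v(Z)=\sum_k\mathbf a_k\,\phi\big(\mathbf a_k^HZ/\sqrt\alpha\big).$$

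By (A4),

$$\sum_kE[\partial_k^{2m}\bar\partial_k^{2m-1}F_k]=(\alpha/\tau)^{2m-1/2}E[\mathbf v(Z)^HF(Y)],$$

$$\|\mathbf v(Z)\|_2^2=(2m)!\,(2m-1)!\;n\alpha\Phi. \tag{12}$$

Taking the supremum over $F$ in (A2) gives

$$J(\lambda)^{1/2}\le c\lambda^{2m}(\alpha/\tau)^{2m-1/2}\big\|E[\mathbf v(Z)\mid Y]\big\|_2+C(\lambda n\alpha^{4m+1})^{1/2}. \tag{13}$$

Dropping the conditional expectation and using $D\le J$, we obtain

$$D(Y_\lambda)\le Cn\alpha^{4m}\Phi\qquad\text{for all }0<\lambda\le1/(1-\tau). \tag{14}$$

*Step 3: the constant.* Let $\lambda\le1$. We can take $W=\sqrt{1-\tau}\,Y'$, where $Y'$ has the law of $Y_{\lambda/(1-\tau)}$. Thus (14) applies to both $Y$ and $Y'$. We show that

$$\big\|E[\mathbf v(Z)\mid Y]\big\|_2\le\tau^{2m-1/2}\|\mathbf v(Z)\|_2+C\alpha\sqrt{n\Phi}. \tag{15}$$

Split $\phi=\phi_1+\phi_2$, where $\phi_1$ is $\phi$ cut off smoothly between the radii $\alpha^{-1/(8m)}$ and $2\alpha^{-1/(8m)}$. Then $\phi_1$ is $C\alpha^{-1/2}$-Lipschitz and $E|\phi_2(G)|^2\le C\alpha^2$. Let $\mathbf v=\mathbf v_1+\mathbf v_2$ be the corresponding split. Since $\|\mathbf A\|=1$, the map $\mathbf v_1$ is $C/\alpha$-Lipschitz and $\|\mathbf v_2(Z)\|_2\le C\alpha\sqrt n$.

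If $Y'$ were standard Gaussian, then $Y$ would be too, and $Z$ given $Y$ would have the law $\mu_Y=CN(\sqrt\tau Y,(1-\tau)\mathbf I)$. The chain rule therefore gives

$$D(Y')=D(Y)+E\,\mathrm{KL}(P_{Z\mid Y}\,\|\,\mu_Y).$$

Put $\tilde{\mathbf v}_1(y)=\int\mathbf v_1\,d\mu_y$, which is also $C/\alpha$-Lipschitz. Two applications of Talagrand's inequality (A3) give

$$\big\|E[\mathbf v_1(Z)\mid Y]-\tilde{\mathbf v}_1(Y)\big\|_2\le\frac C\alpha\sqrt{D(Y')},\qquad \|\tilde{\mathbf v}_1(Y)\|_2\le\|\tilde{\mathbf v}_1(Z)\|_2+\frac C\alpha\sqrt{D(Y)} .$$

By (A4), $\int\mathbf v\,d\mu_y=\tau^{2m-1/2}\mathbf v(y)$. Hence

$$\|\tilde{\mathbf v}_1(Z)\|_2\le\tau^{2m-1/2}\|\mathbf v(Z)\|_2+\|\mathbf v_2(Z)\|_2 .$$

By (14), the two transport errors are at most $C\alpha^{2m-1}\sqrt{n\Phi}\le C\alpha\sqrt{n\Phi}$. This proves (15).

Insert (15) and (12) in (13). The powers of $\tau$ cancel in the main term, and $c^2(2m)!(2m-1)!=2m\kappa'^2$. So

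$$J(\lambda)\le n\alpha^{4m}\Phi\,\big(2m\kappa'^2\lambda^{4m}+C\lambda\sqrt\alpha\big).$$

Integrating against $d\lambda/\lambda$, as in (A2), completes the proof. ∎

### 4.4 Averaging over the sampling times

For the Fourier matrix, orthogonality of characters gives $\Phi=n\mathcal E/p^{4m}$, where $\mathcal E$ counts the solutions in $S$ of

$$j_1+\dots+j_{2m}\equiv j_{2m+1}+\dots+j_{4m}\pmod n .$$

Group the solutions in $\mathbb Z_n$ by their pattern of equal entries. A solution with $r$ distinct entries lies in $S$ with probability at most $\alpha^r$. There are three cases.

- At most $n^{4m-1}$ solutions have $r=4m$.
- If $r<4m$ and some entry has a nonzero net coefficient, that coefficient has modulus at most $2m$. The pattern then has at most $2m\,n^{r-1}$ solutions.
- If all net coefficients vanish, then $r\le2m$ and the pattern has at most $n^r$ solutions.

Hence

$$E\Phi\le1+C/p+Cn/p^{2m}=1+o(1). \tag{16}$$

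Call $S$ good if $\delta_S=\Pr(\mathbf B\notin\mathcal G_S\mid S)\le n^{-4m-2}$. By Lemma 4 and Markov's inequality, $S$ is good except with probability $O(n^{-4m-2})$. Proposition 6 applies to every good $S$, because $\alpha\ge1/n$.

Fix a good $S$. The indicator of $\mathcal G_S$ is independent of $\mathbf y$ given $\mathbf x$, so

$$I(\mathbf x;\mathbf y)\ge(1-\delta_S)\,I(\mathbf x;\mathbf y\mid\mathbf B\in\mathcal G_S).$$

For the untruncated i.i.d. input, $E|\mathbf y|^2=p$ and $E[|\mathbf y|^2\mid\mathbf B]\le p/\rho'$. Conditioning on $\mathcal G_S$ therefore lowers the output power by at most $Cp\delta_S$. By (2),

$$p\log(1+SNR)-I(\mathbf x;\mathbf y)\le D(\mathbf y\mid\mathbf B\in\mathcal G_S)+p\,\delta_S\big(\log(1+SNR)+C\big).$$

For the other sets $S$, use $I\ge0$. Averaging over $S$, and using (16) and $SNR\le e^n$, gives

$$\Delta\le n\alpha^{4m}\Big(\tfrac12\kappa'^2\lambda^{4m}+o(1)\Big)+O(n^{-4m}).$$

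Here $\lambda\ge1/2$ and $n\alpha^{4m}\ge n^{1-4m}$, so both error terms are negligible. Letting $\kappa'\to\kappa$ completes the proof of Theorem 1. ∎

## 5 THE HIGH-DIMENSIONAL SYSTEM

*Corollary 2*: Assume (3) and let $1\le p\le n$ be arbitrary. Then $\Delta\to0$ if and only if $p=o(n^{1-1/(4m)})$.

*Proof.* At $p=\lfloor t\,n^{1-1/(4m)}\rfloor$ with $t>0$ fixed, Theorem 1 gives $\Delta=\frac12\kappa^2(\lambda t)^{4m}+o(1)$. Since $1/2\le\lambda<1$ and $\Delta$ is nondecreasing in $p$, both directions follow. ∎

Below this threshold, (2) and Pinsker's inequality show that the samples of a near-optimal input are within $o(1)$ of white noise in total variation, on average over $S$. The first three steps of the staircase are as follows.

| Occupancy $\rho$ | Rings | $\kappa$ | Order of $\Delta$ | Threshold for $p$ |
|---|---|---|---|---|
| $(0,\frac12)$ | 1 | $\frac{1-2\rho}{2\rho}$ | $p^4/n^3$ | $n^{3/4}$ |
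| $(\frac12,\frac23)$ | 2 | $\frac{2-3\rho}{6(2\rho-1)}$ | $p^8/n^7$ | $n^{7/8}$ |
| $(\frac23,\frac34)$ | 3 | $\frac{3-4\rho}{20(3\rho-2)}$ | $p^{12}/n^{11}$ | $n^{11/12}$ |

By (5), the loss of Gaussian codebooks is asymptotically at least $4(1-\rho)^2/(1-2\rho)^2>4$ times the optimum on the first step. On all later steps the ratio tends to infinity.

Theorem 1 holds along arbitrary sequences, so it also covers small fixed sampling rates. For each $\epsilon>0$ there is an $\alpha_0$ such that, for every fixed $\alpha\le\alpha_0$ and all large $n$, formula (4) has relative error at most $\epsilon$. Otherwise a diagonal sequence would contradict the theorem.

Next consider the SNR needed to decode both the support and a message of $R_c$ nats per channel use, with the support known non-causally to the transmitter. By [1, Theorem 1], the boundary of the achievable region is $R_c+H(b)=I_M$, where $H(b)=\log\binom nq$. Let $n,q,p$ be as in Theorem 1, and suppose $(H(b)+R_c)/p\le n/2$. As $H(b)/p\to\infty$, we have $\lambda\to1$ at the boundary. So (4) gives the smallest SNR through

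$$\log(1+SNR)=\frac{H(b)+R_c}{p}+\Big(\frac{\kappa^2}2+o(1)\Big)\alpha^{4m-1}.$$

In [1] the last term is confined between $0$ and the quantity $C^F_{gap}$ of [1, eq. (28)], which equals $\frac{1-\rho}{2\rho}\alpha+O(\alpha^2)$ nats.

For example, take the occupancy $\rho=0.6$ used in [1]. Then $m=2$, $\kappa=1/6$, and the squared ring radii approach $4\pm\sqrt6$. To leading order at high SNR and small $\alpha$, the bound of [1] allows a loss of $\alpha/3$ nats per sample. Gaussian codebooks lose at least $2\alpha^3/9$, and the optimal loss is $\alpha^7/72$.

## 6 CONCLUDING REMARKS

In the regime of Theorem 1, neither bound of [1] describes the loss of the Fourier channel. The loss is positive for every input, but it is of order $p^{4m}/n^{4m-1}$ rather than $p^2/n$. Non-Gaussian inputs are needed to reach it. Making the transmitted values depend on the support does not improve the leading term of $I_M$'s distance from the upper bound.

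The critical occupancies $\rho=1/2,\,2/3,\,3/4,\dots$ are not covered. There $\kappa$ tends to zero from one side and to infinity from the other, and we have not determined the order of the loss. For $p=O(n^{1/(2m)})$ we show only that the loss vanishes. The results concern mutual information and do not address decoding complexity.

## APPENDIX: THE KNOWN RESULTS USED

Items (A1)–(A3) are the complex forms of standard Gaussian results; see [19].

**(A1)** For $0\le a\le1$ and $Z$ independent of $Y$, $D(\sqrt aY+\sqrt{1-a}\,Z)\le aD(Y)$.

**(A2)** Let $Y$ have finite second moment and a density $f$ that is a convolution with a nondegenerate Gaussian. Its relative Fisher information is $J(Y)=E|Y+\bar\partial\log f(Y)|^2$. By integration by parts, $J(Y)^{1/2}$ is the supremum of $|E[Y^HF-\operatorname{div}F]|$ over smooth compactly supported $F$ with $\|F(Y)\|_2\le1$, where $\operatorname{div}F=\sum_j\partial F_j/\partial y_j$. The logarithmic Sobolev inequality and de Bruijn's identity read

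$$D(Y)\le J(Y),\qquad D(Y)=\int_0^1J\big(\sqrt rY+\sqrt{1-r}\,Z\big)\frac{dr}r .$$

**(A3)** For $\mu=CN(w,s\mathbf I)$ and any law $\nu$, the quadratic Wasserstein distance satisfies $W_2(\nu,\mu)^2\le s\,\mathrm{KL}(\nu\|\mu)$.

**(A4)** The complex Hermite polynomial $\phi$ with leading term $v^{2m}\bar v^{2m-1}$ satisfies

$$E[\partial^{2m}\bar\partial^{2m-1}\psi(Z)]=E[\overline{\phi(Z)}\,\psi(Z)],\qquad E\phi(\sqrt\tau v+\sqrt{1-\tau}\,Z)=\tau^{2m-1/2}\phi(v).$$

For jointly circular standard Gaussians with $E[Z\bar Z']=\varrho$,

$$E[\overline{\phi(Z)}\phi(Z')]=(2m)!\,(2m-1)!\;\bar\varrho^{\,2m}\varrho^{2m-1}.$$

**(A5)** (Gauss quadrature [16].) Let $\mathcal L$ be a linear functional on real polynomials of degree at most $2m-1$. Suppose $\mathcal L(f^2)>0$ and $\mathcal L(uf^2)>0$ for all nonzero $f$ of degree less than $m$. Then $\mathcal L$ is integration against a positive measure with $m$ atoms in $(0,\infty)$. The atoms are the zeros of the degree-$m$ orthogonal polynomial of $\mathcal L$. Atoms and weights depend continuously on $\mathcal L$.

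**(A6)** (Bourgain and Tzafriri, in the form of [20, Theorem 5].) For each $\epsilon\in(0,1)$ there is $\delta>0$ such that the following holds for all large $n$. Let $\mathbf M$ be an $n\times n$ matrix of norm one with entries at most $(\log n)^{-2}$ in modulus. Let $T$ contain each index independently with probability $\delta$. Then $E\|\mathbf M_{TT}\|^r\le\epsilon^r$ for $r=2\lceil\log n\rceil$.
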